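# A short convergence proof for the modified inexact Levenberg-Marquardt method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the local convergence theorem of Bao, Yu, Wang, Hu and Yao for their modified inexact Levenberg-Marquardt method (LMM). The method uses the regularization parameter $\|f(x_k)\|^\delta$ and allows a residual of order $\|f(x_k)\|^\nu$ in the subproblem, where $0<\delta\le2$ and $1+\delta/2\le\nu\le2$. Assume that, near a zero of $f$, the Jacobian is Lipschitz continuous and an error bound of Hölder order $\beta>1/2$ holds. We show that the Moore-Penrose inverse of the Jacobian is bounded on the nearby zeros. A single one-step estimate then gives local convergence at order $\min\{\nu,1+\delta\}$, without singular value decompositions or a preliminary convergence rate. This contains the original theorem, which gives the order $\beta\min\{\nu,1+\delta\}$ for $\beta>2/(2+\delta)$. The same order holds for the line-search version whenever its iterates accumulate at such a zero.

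**Key words.** nonlinear least squares problems, inexact Levenberg-Marquardt method, Hölder error bound, Moore-Penrose inverse.

**AMS subject classification.** 65K05, 65H10

## 1 Introduction

Let $f:\mathbb R^n\to\mathbb R^m$ be continuously differentiable, with Jacobian $f'$. We are concerned with the nonlinear least squares problem

$$\min_{x\in\mathbb R^n}\ \tfrac12\|f(x)\|^2 \tag{1.1}$$

when the set $S:=\{x\mid f(x)=0\}$ is nonempty. The Levenberg-Marquardt method (LMM) moves from $x_k$ to $x_k+d_k$, where $\lambda_k>0$ and

$$\big(f'(x_k)^Tf'(x_k)+\lambda_k\mathbb I_n\big)d_k=-f'(x_k)^Tf(x_k). \tag{1.2}$$

Yamashita and Fukushima [15] showed that, in its local analysis, nonsingularity of the Jacobian can be replaced by the error bound $\mu\operatorname{dist}(x,S)\le\|f(x)\|$. They took $\lambda_k=\|f(x_k)\|^2$. Fan and Yuan [9] obtained quadratic convergence for $\lambda_k=\|f(x_k)\|^\delta$ with $\delta\in[1,2]$, and inexact versions were analyzed in [5, 7, 8].

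Bao, Yu, Wang, Hu and Yao [2] replaced (1.2) by an approximately solved $m\times m$ system, which is smaller when the problem is underdetermined. Their method is recalled as Algorithm 3.1 below. Their main result [2, Theorem 3.1] assumes that, near a point of $S$, the Jacobian is Lipschitz continuous and $\mu\operatorname{dist}(x,S)\le\|f(x)\|^\beta$ with $\beta>2/(2+\delta)$. It asserts local convergence to a point of $S$ at order $\beta\min\{\nu,1+\delta\}$, where $\nu$ is the exponent in the residual control.

The proof in [2] follows the two-stage scheme of [7–9]. The first stage compares the step with the exact one and proves convergence at the lower order $\beta(1+\delta/2)$. The second splits the singular value decomposition of $f'(x_k)$ into three blocks according to the rank at the limit. It estimates each block by perturbation theory and then upgrades the order. This scheme remains in use; see [4, Theorem 4.3].

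Other analyses cover parts of the result for related methods. Marumo, Okuno and Takeda [11] treat $\beta=1$ with $\lambda_k$ proportional to $\|f(x_k)\|$, even under convex constraints. Under a Hölder error bound, the direct estimates in [1, Proposition 4] and [13, Theorem 1] give orders at most $\beta(1+\delta)/(2-\beta)$ and $\beta(1+\delta/2)$, respectively. Both are below $\beta(1+\delta)$ when $\beta<1$. See also [14] for rates under Hölder conditions.

In the present paper the theorem of [2] is proved in one stage. For a Lipschitz Jacobian and any $\beta>1/2$, we show that every $x$ near the given solution admits a representation

$$f(x)=f'(x)f'(x)^Tw+O(\|f(x)\|^2),\qquad w=O(\|f(x)\|). \tag{1.3}$$

Thus $-w$ nearly solves the subproblem. Comparing it with the computed solution gives

$$\|d_k\|=O(\|f(x_k)\|),\qquad \|f(x_{k+1})\|=O\big(\|f(x_k)\|^{\min\{\nu,1+\delta\}}\big),$$

and a telescoping sum yields both convergence and its order. The tools are Taylor's inequality and the defining identities of the Moore-Penrose inverse. The exponent $\beta$ is used once, through the inequality $2\beta>1$. This is why it disappears from the order and why the condition linking $\beta$ to $\delta$ is not needed.

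Several ingredients have precedents. For $\beta=1$, Behling and Iusem [3] proved that $f'$ has locally constant rank on $S$, which implies the boundedness in Lemma 3.1 in that case. For an isolated solution, the fact that an error bound of order $\beta>1/2$ improves to one of order $1$ follows from Ahookhosh, Aragón Artacho, Fleming and Vuong [1, Proposition 1]. Our estimate (3.4) adapts their test along kernel directions, and Lemma 3.2 gives the improvement for solutions that need not be isolated. The vector $w$ in (1.3) plays the role of a source element in Tikhonov regularization [6]. Establishing the local structure before analyzing the algorithm is also the approach of Rebjock and Boumal [12], and the final summation is standard [10, 15]. None of these results is assumed below.

Section 2 fixes the notation. Section 3 proves the local theorem, and Section 4 deduces the result for the line-search version. Section 5 shows by two examples that the order and the threshold $1/2$ are sharp.

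## 2 Notations and preliminary results

Vectors carry the Euclidean norm and matrices the induced norm. We write $\mathbf B(x,\rho)$ for the closed ball and $\mathbb I_m$ for the identity matrix. The set $S$ is closed, so every point has a nearest point in $S$.

The Moore-Penrose inverse $A^\dagger$ of a matrix $A$ is characterized by

$$AA^\dagger A=A,\qquad A^\dagger AA^\dagger=A^\dagger,\qquad (AA^\dagger)^T=AA^\dagger,\qquad (A^\dagger A)^T=A^\dagger A. \tag{2.1}$$

In particular, $AA^\dagger$, $A^\dagger A$ and $\mathbb I_n-A^\dagger A$ are orthogonal projections and have norm at most $1$.

**Definition 2.1.** Let $x^*\in S$ and $\beta>0$. The equation $f(x)=0$ has a *local error bound of order $\beta$ around $x^*$* if there are $\mu,\rho_0>0$ such that

$$\mu\operatorname{dist}(x,S)\le\|f(x)\|^\beta,\qquad\forall x\in\mathbf B(x^*,\rho_0). \tag{2.2}$$

**Remark 2.1.** Suppose that $f'$ is Lipschitz continuous on $\mathbf B(x^*,\rho_0)$ with modulus $L>0$, and let $L_1>0$ bound $\|f'\|$ on this ball. Integration along a segment gives, for all $x,y$ in the ball,

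$$\|f(y)-f(x)-f'(x)(y-x)\|\le\tfrac L2\|y-x\|^2, \tag{2.3}$$

$$\|f(y)-f(x)\|\le L_1\|y-x\|. \tag{2.4}$$

## 3 The modified inexact LMM and its local convergence analysis

We recall the method of [2]. It is stated there for $\delta\le1$; we allow the wider range mentioned in [2, Remark 3.2].

**Algorithm 3.1**

**Step 0** Fix $x_0\in\mathbb R^n$, $\delta\in(0,2]$, $\nu\in[1+\frac\delta2,2]$ and numbers $\theta_k\ge0$ with $\sup_k\theta_k<1$. Put $k:=0$.

**Step 1** Stop if $f(x_k)=0$.

**Step 2** With $\lambda_k:=\|f(x_k)\|^\delta$, take any $s_k\in\mathbb R^m$ for which

$$r_k:=\big(f'(x_k)f'(x_k)^T+\lambda_k\mathbb I_m\big)s_k+f(x_k)\quad\text{satisfies}\quad\|r_k\|\le\theta_k\|f(x_k)\|^\nu, \tag{3.1}$$

and put $d_k:=f'(x_k)^Ts_k$.

**Step 3** Put $x_{k+1}:=x_k+d_k$, increase $k$ by one and return to Step 1.

**Remark 3.1.** The matrix in (3.1) is positive definite, so Step 2 can always be carried out. If the algorithm stops, we continue the sequence as a constant one, with zero steps.

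We write

$$p:=\min\{\nu,1+\delta\},\qquad\text{so that}\quad 1+\tfrac\delta2\le p\le2. \tag{3.2}$$

In the three lemmas below, $x^*\in S$ is a point for which

**(a)** $f'$ is Lipschitz continuous in a neighborhood of $x^*$;

**(b)** the equation $f(x)=0$ has a local error bound of order $\beta>\frac12$ around $x^*$.

Take $\rho_0,\mu,L,L_1$ as in Section 2. Since $2\beta>1$, we can fix $\varepsilon\in(0,\rho_0/3]$ with $(4L)^\beta\varepsilon^{2\beta-1}\le\mu/2$. Suppose that

$$z\in S\cap\mathbf B(x^*,\varepsilon),\qquad\|h\|\le\varepsilon,\qquad\|f'(z)h\|\le3L\|h\|^2. \tag{3.3}$$

Then $\|f(z+h)\|\le4L\|h\|^2$ by (2.3), and (2.2) gives

$$\operatorname{dist}(z+h,S)\le\tfrac12\|h\|. \tag{3.4}$$

This is the only use of the error bound in the proof of Theorem 3.1.

**Lemma 3.1.** *Assume (a) and (b). Then $\|f'(z)^\dagger\|\le K:=1/(3L\varepsilon)$ for all $z\in S\cap\mathbf B(x^*,\varepsilon)$.*

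*Proof.* Let $A:=f'(z)$ and suppose that $\|A^\dagger\|>K$, so that $t:=1/(3L\|A^\dagger\|)<\varepsilon$. Choose $u$ with $\|u\|=3Lt^2$ and $\|A^\dagger u\|=\|A^\dagger\|\|u\|$, and put $h:=A^\dagger u$. Then

$$\|h\|=t,\qquad\|Ah\|\le\|u\|=3Lt^2,\qquad A^\dagger Ah=h.$$

By (3.4) there is a point $z+v\in S$ with $\|v-h\|\le t/2$. Since $\|v\|\le3t/2$, both $z$ and $z+v$ are zeros of $f$ in $\mathbf B(x^*,\rho_0)$, and (2.3) gives $\|Av\|\le\frac98Lt^2$. Hence

$$t=\|A^\dagger Ah\|\le\|A^\dagger\|\|Av\|+\|h-v\|\le\tfrac38t+\tfrac12t<t,$$

a contradiction. □

Next we derive the representation (1.3). From now on, $O(\tau)$ denotes a quantity whose norm is at most $\tau$ times a constant depending only on $L$, $L_1$ and $K$.

**Lemma 3.2.** *Assume (a) and (b), and let $x\in\mathbf B(x^*,\varepsilon/2)$. Then $\operatorname{dist}(x,S)\le3K\|f(x)\|$, and there is $w\in\mathbb R^m$ such that*

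$$w=O(\|f(x)\|),\qquad f(x)-f'(x)f'(x)^Tw=O(\|f(x)\|^2). \tag{3.5}$$

*Proof.* Let $z$ be a nearest point to $x$ in $S$, and put $v:=x-z$, $A:=f'(z)$ and $J:=f'(x)$. Then $\|v\|\le\varepsilon/2$ and $z\in\mathbf B(x^*,\varepsilon)$. The vector $h:=v-A^\dagger Av$ satisfies $Ah=0$ and $\|h\|\le\|v\|$, so (3.3) holds. By (3.4), Lemma 3.1 and (2.3),

$$\|v\|=\operatorname{dist}(x,S)\le\|A^\dagger Av\|+\operatorname{dist}(z+h,S)\le K\Big(\|f(x)\|+\tfrac L2\|v\|^2\Big)+\tfrac12\|v\|.$$

As $KL\|v\|/2\le1/12$, it follows that $\|v\|\le3K\|f(x)\|$.

Now put $w:=(A^\dagger)^Tv$. Then $\|w\|\le K\|v\|$, and $AA^Tw=A(A^\dagger A)^Tv=Av$ by (2.1). Since $\|AA^T-JJ^T\|\le2L_1L\|v\|$, we obtain

$$f(x)-JJ^Tw=\big(f(x)-Av\big)+\big(AA^T-JJ^T\big)w=O(\|v\|^2).$$

Together with the bound on $\|v\|$, this proves (3.5). □

**Lemma 3.3.** *Assume (a) and (b). There is $c>0$ such that, for every $x_k$ in some neighborhood of $x^*$, each step $d_k$ allowed by Algorithm 3.1 satisfies*

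$$\|d_k\|\le c\|f(x_k)\|,\qquad\|f(x_k+d_k)\|\le c\|f(x_k)\|^p. \tag{3.6}$$

*Proof.* Drop the index $k$, and write $J:=f'(x)$ and $F:=\|f(x)\|$. We may assume that $x\in\mathbf B(x^*,\varepsilon/2)$ and $0<F\le1$. Take $w$ from Lemma 3.2 and put $y:=s+w$. By (3.1), (3.5) and (3.2),

$$b:=(JJ^T+\lambda\mathbb I_m)y=r+\lambda w-\big(f(x)-JJ^Tw\big)=O(F^\nu+F^{1+\delta}+F^2)=O(F^p).$$

Taking the inner product with $y$ gives $\|J^Ty\|^2+\lambda\|y\|^2\le\|y\|\|b\|$. Hence $\lambda\|y\|\le\|b\|$, and then $\|J^Ty\|\le\|b\|/\sqrt\lambda$. Therefore

$$d=J^Ty-J^Tw=O(F^{p-\delta/2}+F)=O(F),$$

$$f(x)+Jd=r-\lambda s=r+\lambda w-\lambda y=O(F^p).$$

By the first estimate, $x+d\in\mathbf B(x^*,\rho_0)$ when $x$ is close enough to $x^*$. Then (2.3) gives $f(x+d)=O(F^p+F^2)=O(F^p)$. □

We can now prove the local convergence theorem. The number $\gamma$ is included for use in Section 4.

**Theorem 3.1.** *Let $x^*\in S$ and $\gamma\in(0,1)$. Suppose that $f'$ is Lipschitz continuous near $x^*$ and that $f(x)=0$ has a local error bound of order $\beta>\frac12$ around $x^*$. Then there are $\hat\rho,C>0$, independent of $\{\theta_k\}$, such that every sequence generated by Algorithm 3.1 from a point $x_0\in\mathbf B(x^*,\hat\rho)$ converges to some $\bar x\in S$ and satisfies*

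$$\|x_{k+1}-\bar x\|\le C\|x_k-\bar x\|^{\min\{\nu,1+\delta\}},\qquad\|f(x_{k+1})\|\le\gamma\|f(x_k)\|\qquad\text{for all }k\ge0. \tag{3.7}$$

*In particular, the convergence is at least quadratic if $\delta\in[1,2]$ and $\nu=2$.*

*Proof.* Since $p>1$, there is $\rho_1\in(0,\rho_0]$ such that Lemma 3.3 applies on $\mathbf B(x^*,\rho_1)$ and $c\|f\|^{p-1}\le\min\{\gamma,\frac12\}$ there. Put $\hat\rho:=\rho_1/(1+2cL_1)$ and $F_k:=\|f(x_k)\|$. Whenever $x_k\in\mathbf B(x^*,\rho_1)$, (3.6) gives

$$F_{k+1}\le\min\{\gamma,\tfrac12\}F_k,\qquad\|d_k\|\le cF_k\le2c(F_k-F_{k+1}). \tag{3.8}$$

If $x_0,\dots,x_k$ lie in this ball, then summing (3.8) and using (2.4) yields

$$\|x_{k+1}-x^*\|\le\hat\rho+2cF_0\le(1+2cL_1)\hat\rho=\rho_1.$$

So (3.8) holds for all $k$. Thus $F_k\to0$ and $\sum_{j\ge k}\|d_j\|\le2cF_k$. It follows that $\{x_k\}$ converges to a point $\bar x\in S\cap\mathbf B(x^*,\rho_1)$. Finally, by (3.6) and (2.4),

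$$\|x_{k+1}-\bar x\|\le2cF_{k+1}\le2c^2F_k^p\le2c^2L_1^p\|x_k-\bar x\|^p.\qquad\square$$

The main theorem of [2] follows.

**Corollary 3.1** ([2, Theorem 3.1]). *Let $x^*\in S$. Suppose that $f'$ is Lipschitz continuous near $x^*$ and that $f(x)=0$ has a local error bound of order $\beta>\frac2{2+\delta}$ around $x^*$. Put $\kappa:=\beta\min\{\nu,1+\delta\}$. Then there are $\hat\rho,C>0$ such that every sequence generated by Algorithm 3.1 from a point $x_0\in\mathbf B(x^*,\hat\rho)$ converges to some $\bar x\in S$, with $\|x_{k+1}-\bar x\|\le C\|x_k-\bar x\|^\kappa$ for all large $k$.*

*Proof.* Theorem 3.1 applies because $\frac2{2+\delta}\ge\frac12$. If $\beta\le1$, then $\kappa\le p$ and (3.7) gives the claim. If $\beta>1$, then (2.2) and (2.4) give $\mu\operatorname{dist}(x,S)\le L_1^\beta\operatorname{dist}(x,S)^\beta$ near $x^*$. This forces $\operatorname{dist}(x,S)=0$ on a neighborhood of $x^*$, where the algorithm stops at once. □

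## 4 The global version and its convergence analysis

The global method of [2] accepts the full step when it reduces $\|f\|$ by a fixed factor. Otherwise it performs an Armijo, Goldstein or Wolfe line search along $d_k$ or along the negative gradient of the objective in (1.1). Only the acceptance test affects the order of convergence, so we leave the alternative step arbitrary.

**Algorithm 4.1**

**Step 0** Fix $\gamma\in(0,1)$ and initialize as in Algorithm 3.1.

**Step 1** Carry out Steps 1 and 2 of Algorithm 3.1.

**Step 2** If $\|f(x_k+d_k)\|\le\gamma\|f(x_k)\|$, put $x_{k+1}:=x_k+d_k$. If not, determine $x_{k+1}$ by any rule, such as one of the line searches above.

**Step 3** Increase $k$ by one and return to Step 1.

**Theorem 4.1.** *Let $\{x_k\}$ be generated by Algorithm 4.1 and have an accumulation point $x^*\in S$. Suppose that $f'$ is Lipschitz continuous near $x^*$ and that $f(x)=0$ has a local error bound of order $\beta>\frac12$ around $x^*$. Then $\{x_k\}$ converges to $x^*$ at order at least $\min\{\nu,1+\delta\}$.*

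*Proof.* Take $\hat\rho$ from Theorem 3.1 for the given $\gamma$, and choose $N$ with $x_N\in\mathbf B(x^*,\hat\rho)$. Let $k\ge N$ and suppose that the full step was accepted at the indices $N,\dots,k-1$. Then $x_N,\dots,x_k,x_k+d_k$ is the beginning of a run of Algorithm 3.1. By the second inequality in (3.7), the full step is accepted at index $k$ as well. Hence $\{x_k\}_{k\ge N}$ is a run of Algorithm 3.1, and Theorem 3.1 applies. Its limit must be the accumulation point $x^*$. □

**Remark 4.1.** By the argument of Corollary 3.1, this contains [2, Theorem 4.1], which assumes $\beta>\sqrt{2/(2+\delta)}$ and gives the order $\beta\min\{\nu,1+\delta\}$.

## 5 Examples

Both examples have $m=n=1$ and $S=\{0\}$.

**Example 5.1** (the order is sharp). Let $f(x)=x$, which satisfies (a) and (b) with $\beta=1$. Take a small $x_0>0$ and $\theta_k=\frac12$, and choose $s_k$ so that $r_k=\frac12x_k^\nu$. Then

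$$x_{k+1}=\frac{x_k^{1+\delta}+\frac12x_k^\nu}{1+x_k^\delta}\ge\tfrac14x_k^p.$$

So the exponent in (3.7) cannot be increased.

**Example 5.2** (the threshold is sharp). Let $f(x)=x^2$. Its derivative is Lipschitz continuous, and (2.2) holds with $\beta=\frac12$. With $x_0\ne0$ and $r_k=0$,

$$|x_{k+1}|=\frac{2x_k^2+\lambda_k}{4x_k^2+\lambda_k}\,|x_k|\ge\tfrac12|x_k|.$$

So Theorem 3.1 fails at $\beta=\frac12$, for every admissible choice of $\delta$ and $\nu$.
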